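\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\N}{\mathbb N}\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}\newcommand{\cB}{\mathcal B}\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}\newcommand{\cJ}{\mathcal J}
\newcommand{\fd}{\mathfrak d}\newcommand{\fC}{\mathfrak C}
\newcommand{\op}{\mathrm{op}}\newcommand{\Id}{\mathrm{Id}}

\title{Lower bounds for gradient descent and stochastic gradient descent\\ without added noise in the training of deep neural networks\\ for parities and other oscillating target functions}
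\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parities are the standard example of functions which small neural networks represent but which gradient methods appear unable to learn. The general lower bounds behind this belief concern methods whose gradients are perturbed or rounded. In this work we prove lower bounds for the unmodified methods. We consider networks of any fixed depth $L$ and arbitrary widths, with an activation such as GELU, SiLU, softplus, or tanh, and with all layers trained. For every single parity of sufficiently large degree $k$, and from every initial point with bounded spectral norms, biases, and risk, gradient flow fails to improve noticeably on a constant function up to time $\exp(k^{1/(3L^2)})$. The same holds for gradient descent with exact gradients, and for plain stochastic gradient descent with any batch sizes and small learning rates of order at most $n^{-1/2}$. The proof shows that training behaves as it does for a constant target function, and that the parameters then travel a distance of order at most $\sqrt{\log t}$ in time $t$. We also obtain a spectral bias theorem without any overparametrization assumption, and a lower bound for ReLU networks which is exponential in the depth.
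\end{abstract}

\tableofcontents

\section{Introduction}

It is widely believed that gradient descent (GD) and stochastic gradient descent (SGD) cannot train ordinary artificial neural networks (ANNs) to compute parities of large degree in polynomial time. The existing theorems mostly concern modified versions of these methods. We begin with a short account of them.

Lower bounds for \emph{perturbed gradients} go back to the statistical query model \cite{Kearns}. The gradient hardly depends on which parity is being learned \cite{SSS}, so that a little added noise hides a randomly chosen parity \cite{AS,AB}. For a \emph{fixed parity}, Shoshani and Shamir \cite{ShSh} prove exponential lower bounds for perturbed GD on ReLU ANNs with one hidden layer and Gaussian initialization. Abbe et al.\ \cite{ACHK} prove lower bounds for noisy GD with the correlation loss. The perturbation matters: with precise gradients, specially designed networks can emulate general learning algorithms, and hence learn parities \cite{AS,AKMSS}.

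Less is known for \emph{unperturbed methods}. There are lower bounds for deep linear networks \cite{Shamir19}, and lower bounds for SGD under a cryptographic assumption \cite{AB}. There are also lower bounds for SGD from a random initial point when the target depends on a low-dimensional projection of the input \cite{BGJ,BS}. Closest to our approach, Malach et al.\ \cite{MYSS} show that exact GD with the hinge loss cannot efficiently learn the sawtooth functions of \cite{Telgarsky}. They use that the gradient is tiny from the start. For the square loss the initial gradient is large, because the network first has to remove its own initial output, and one must show that this motion does not lead to useful features.

We control this motion with the theory of \emph{constant target functions}. Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa \cite{HJPRS}, following \cite{CJRR,JR}, use a Lyapunov function to prove that the risk converges to zero for constant targets in the training of ReLU ANNs of any depth and width. They ask what can be said for other targets, and they expect their function to give a priori bounds while the risk exceeds that of the best constant. We prove an a priori bound of this kind which is only logarithmic in time, and we turn it into lower bounds for the training time.

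We now describe the objects in the main result. Let $L\ge2$, let $d=d_0,d_1,\dots,d_{L-1}\in\N$ and $d_L=1$ be the widths of the layers, and let $\fd=\sum_{l=1}^Ld_l(d_{l-1}+1)$. A vector $\theta\in\R^\fd$ consists of weight matrices $W^l\in\R^{d_l\times d_{l-1}}$ and bias vectors $b^l\in\R^{d_l}$. With an activation $\sigma$ applied componentwise, its realization $\cN_\theta$ is given by
\begin{equation}\label{net}
z^1(x)=W^1x+b^1,\qquad z^{l+1}(x)=W^{l+1}\sigma(z^l(x))+b^{l+1},\qquad \cN_\theta=z^L .
\end{equation}
For $A\ge1$ we call $\sigma\colon\R\to\R$ \emph{$A$-admissible} if $|\sigma(0)|\le A$ and $\sigma$ extends holomorphically to $\{|\operatorname{Im}z|<1\}$ with $|\sigma'|\le A$ there. GELU, SiLU, softplus, tanh, the logistic function, and the sine are admissible for suitable $A$.

For an input distribution $\mu$ and a target function $f$ the risk is $\cL(\theta)=\int(\cN_\theta-f)^2\,d\mu$. Given independent samples $X^{n,m}$ from $\mu$, and deterministic batch sizes $M_n\in\N$ and learning rates $\gamma_n\ge0$, the SGD process is
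\begin{equation}\label{sgd}
\Theta_0=\theta_0,\qquad \Theta_{n+1}=\Theta_n-\frac{\gamma_n}{M_n}\sum_{m=1}^{M_n}\nabla_\theta\bigl(\cN_\theta(X^{n,m})-f(X^{n,m})\bigr)^2\Big|_{\theta=\Theta_n}.
\end{equation}

\begin{theorem}\label{main}
For all $L\ge2$ and $A,B\ge1$ there exists $\fC\ge1$ with the following property. Let $\sigma$ be $A$-admissible, let the widths be arbitrary, let $\mu$ be uniform on $\{-1,1\}^d$, let $S\subseteq\{1,\dots,d\}$ satisfy $k=|S|\ge\fC$, and let
\[
f(x)=\prod_{i\in S}x_i,\qquad T=\exp\bigl(k^{1/(3L^2)}\bigr).
\]
Assume that the initial point $\theta_0$ satisfies
\begin{equation}\label{init}
\max_l\|W^l\|_\op\le B,\qquad \max_{l,j}|b^l_j|\le B,\qquad \cL(\theta_0)\le B .
\end{equation}
Then
\begin{enumerate}[(i)]
\item the gradient flow $\dot\Theta_t=-\nabla\cL(\Theta_t)$ started at $\theta_0$ satisfies $\min_{t\le T}\cL(\Theta_t)\ge1-1/T$,
\item if $\gamma_n\le\fd^{-\fC}$ for all $n$, the GD process $\Theta_{n+1}=\Theta_n-\gamma_n\nabla\cL(\Theta_n)$ started at $\theta_0$ satisfies $\min_{n\le T}\cL(\Theta_n)\ge1-1/T$, and
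\item if $\varepsilon\in(0,1)$ and $\gamma_n\le\varepsilon\fd^{-\fC}(n+1)^{-1/2}$ for all $n$, the SGD process \eqref{sgd} with arbitrary batch sizes satisfies
\[
\P\bigl(\min\nolimits_{n\le T}\cL(\Theta_n)\ge1-1/T\bigr)\ge1-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The zero function has risk $1$, so training achieves essentially nothing up to time $T$. Expressive power is not the obstacle. The parity is a piecewise affine function of $\sum_{i\in S}x_i$ with $k$ pieces, and for GELU, SiLU, and softplus the function $\sigma(\lambda z)/\lambda$ is within $O(1/\lambda)$ of $\max\{z,0\}$. Hence widths $k$ and parameters of size polynomial in $k$ suffice for risk $1/k$.

Condition \eqref{init} covers common initializations. For Glorot initialization \cite{GB}, with variances $2/(d_l+d_{l-1})$ and zero biases, $\E\|W^l\|_\op$ is bounded by an absolute constant \cite[Theorem 4.4.5]{Vershynin}. A recursion for second moments bounds $\E\cL(\theta_0)$ in terms of $A$ and $L$. So \eqref{init} holds with probability $1-O(1/B)$, uniformly in all widths. The same applies to He initialization when the ratios $d_l/d_{l-1}$ are bounded. To our knowledge, Theorem~\ref{main} is the first unconditional superpolynomial lower bound for learning a parity with the square loss by unperturbed GD or SGD on such deep networks.

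The proof has three parts. The first is the observation that the function
\begin{equation}\label{lyap}
(1+t)\bigl(\cL(\Theta_t)-\cL_*\bigr)+\tfrac14V(\Theta_t)
\end{equation}
is almost decreasing as long as the network is almost uncorrelated with the target. Here $\cL_*$ is the risk of the best constant and $V$ is an output-layer version of the Lyapunov function of \cite{HJPRS}. This bounds the length of the trajectory, in all layers, by $O(\sqrt{\log t})$. Functions like \eqref{lyap} are classical in convex optimization \cite{BG}; see \cite{GBR} for path length bounds in that setting. A comparison with vanishing output weights is also used in \cite{Shamir18}.

The second part shows that every network within this distance has a tiny correlation with the parity, whatever its widths. The argument is modelled on the random restrictions of H\aa stad \cite{Hastad} and Linial, Mansour, and Nisan \cite{LMN}. Low-degree approximations are known for networks with $\ell^1$-bounded weights \cite{ZLJ} and for random networks \cite{DSV}, whereas we need all networks with bounded spectral norms.

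The third part handles the sampling noise, which does not decay because the target remains unlearned. As in \cite{BGVV,DML}, we split SGD into a slow process and a process of Ornstein--Uhlenbeck type. We estimate the latter without any assumption on the rank or the spectral gap of the Hessian.

The method also gives a lower bound for targets orthogonal to all polynomials of low degree, for any input distribution on a cube. Such a spectral bias \cite{Rahaman} has been analysed in the kernel regime \cite{Basri} and for trajectories assumed to be bounded \cite{LMXZ}. For ReLU ANNs we obtain a square-loss counterpart of the sawtooth result of \cite{MYSS}. Both statements are in Corollary~\ref{cor:gf}.

The results have limits. The exponent in $T$ is not optimized, and parities of bounded degree are not covered. SGD with a fixed learning rate $\gamma$ and a fixed batch size $M$ is covered only for about $M/\gamma^2$ steps, up to polynomial factors. Finally, Theorem~\ref{main} as stated is false for ReLU: an exact representation of $f$, scaled down to satisfy \eqref{init}, already has risk $1-k^{-O(1)}$.

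Section~\ref{sec:cor} contains the framework and the correlation bounds. Section~\ref{sec:gf} treats gradient flow (GF). Section~\ref{sec:sgd} treats GD and SGD and completes the proof of Theorem~\ref{main}.

\section{Properties of the risk function for oscillating target functions}\label{sec:cor}

In this section we show that, on a large ball around the initial point, the risk of an oscillating target differs very little from the risk of a constant target, up to an additive constant. The main step is Theorem~\ref{thm:parity}, which rests on Lemmas~\ref{lem:pairs} and~\ref{lem:cube}. Corollary~\ref{cor:balls} collects what is used later.

\subsection{Mathematical framework for deep ANNs}

\begin{setting}\label{set}
Consider the ANNs in \eqref{net}, where $\sigma$ is $A$-admissible or $\sigma(z)=\max\{z,0\}$. Let $\mu$ be a probability measure on $[-1,1]^d$, let $f\colon[-1,1]^d\to[-1,1]$ be measurable, and let $\cL$ be the risk. Put $\xi=\int f\,d\mu$ and
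\[
\cL_*=\int(f-\xi)^2\,d\mu,\qquad \cC(\theta)=\int\cN_\theta\,(f-\xi)\,d\mu,\qquad V(\theta)=\|W^L\|^2+|b^L-\xi|^2 .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the componentwise product.
\end{setting}

Expanding the square gives
\begin{equation}\label{split}
\cL(\theta)-\cL_*=\int(\cN_\theta-\xi)^2\,d\mu-2\,\cC(\theta).
\end{equation}
For $A$-admissible $\sigma$, Cauchy's estimate applied to $\sigma'$ gives
\begin{equation}\label{cauchy}
\sup\nolimits_{z\in\R}|\sigma^{(n)}(z)|\le A\,(n-1)!\qquad(n\in\N).
\end{equation}

\subsection{Correlations with parities}

Throughout this subsection $\sigma$ is $A$-admissible, $S$ is a set of $k\ge1$ coordinates, and $\theta$ satisfies $\max_l\|W^l\|_\op\le B$ for some $B\ge1$. The biases are arbitrary. We put $D=2AB$. For $x\in\{-1,1\}^d$ and $Q\subseteq S$ let $x^Q$ be the point $x$ with the coordinates in $Q$ flipped, and let
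\[
a^l_i(x)=z^l(x^{\{i\}})-z^l(x)\in\R^{d_l}\qquad(i\in S).
\]
Since $\sigma$ is $A$-Lipschitz, $\|a_i^l(x)\|\le2A^{l-1}B^l\le D^l/A$. We say that two distinct indices $i,i'\in S$ \emph{$\tau$-interact at $x$} if $\|a^l_i(x)\odot a^l_{i'}(x)\|>\tau$ for some $l<L$.

\begin{lemma}[Few pairs interact]\label{lem:pairs}
For every $x$ and $\tau>0$, at most $kD^{(L-1)(L+2)}\tau^{-2}$ unordered pairs $\tau$-interact at $x$.
\end{lemma}

\begin{proof}
Let $J^l$ be the matrix with columns $a_i^l(x)$, $i\in S$. Then $\|J^1\|_\op\le2B\le D$. By Taylor's formula and \eqref{cauchy},
\[
J^{l+1}=W^{l+1}\bigl(\operatorname{diag}(\sigma'(z^l(x)))\,J^l+\varrho\bigr),\qquad |\varrho_{ji}|\le\tfrac A2(J^l_{ji})^2 .
\]
The absolute row sums of $\varrho$ are at most $\frac A2\|J^l\|_\op^2$, and its absolute column sums are at most $\frac A2(D^l/A)^2$. Schur's test yields $\|\varrho\|_\op\le\frac12D^l\|J^l\|_\op$. Hence
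\[
\|J^{l+1}\|_\op\le B\bigl(A+\tfrac12D^l\bigr)\|J^l\|_\op\le D^{l+1}\|J^l\|_\op ,
\]
and so $\|J^l\|_\op\le D^{l(l+1)/2}$. It follows that
\[
\sum_{i,i'\in S}\|a_i^l\odot a_{i'}^l\|^2=\sum_j\Bigl(\sum_i(J^l_{ji})^2\Bigr)^2\le\|J^l\|_\op^2\sum_i\|a_i^l\|^2\le kD^{l(l+3)} .
\]
The sum of these bounds over $l<L$ is at most $2kD^{(L-1)(L+2)}$, and each interacting unordered pair contributes more than $2\tau^2$.
\end{proof}

The next lemma says that the network is almost additive in directions which do not interact.

\begin{lemma}[Subcubes without interaction]\label{lem:cube}
Let $s\ge2$ and $\tau=(16s^2)^{-1}(3sD)^{1-L}$. Let $I\subseteq S$ satisfy $2\le|I|\le s$, and assume that no pair in $I$ $\tau$-interacts at $x$. Then
\[
\Bigl|\sum\nolimits_{Q\subseteq I}(-1)^{|Q|}\cN_\theta(x^Q)\Bigr|\le1 .
\]
\end{lemma}

\begin{proof}
Identify subsets of $I$ with points $y\in\{0,1\}^I$. Every vector-valued function on $\{0,1\}^I$ has a unique expansion $g(y)=\sum_{Q\subseteq I}g_Q\prod_{i\in Q}y_i$. For $p\in\{2,\infty\}$ put $[g]_p=\sum_Q\|g_Q\|_{\ell^p}$. Since $y_i^2=y_i$,
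\[
[g\odot h]_p\le[g]_\infty[h]_p,\qquad [g]_\infty\le[g]_2 .
\]
On the subcube $\{x^Q:Q\subseteq I\}$ we have $z^l=z^l(x)+\sum_{i\in I}y_ia_i^l(x)+e^l$, where $e^l$ consists of the terms of degree at least two. Put $\epsilon_l=[e^l]_2$, so that $\epsilon_1=0$. We claim that for $l<L$
\begin{equation}\label{rec}
\epsilon_l\le\tfrac18\quad\Longrightarrow\quad \epsilon_{l+1}+2s^2\tau\le3sD\,(\epsilon_l+2s^2\tau).
\end{equation}
Induction then gives $\epsilon_l\le2s^2\tau(3sD)^{l-1}\le\frac18$ for all $l\le L$. This proves the lemma, because the sum in question is, up to its sign, the coefficient $e^L_I$.

To prove \eqref{rec} we drop the index $l$. Assign each neuron $j$ to one index $i\in I$ which maximizes $|(a_i)_j|$. Write $a_i=a_i'+a_i''$, where $a_i'$ retains the components assigned to $i$. Put
\[
z'=z(x)+\sum_iy_ia_i',\qquad u=\sum_iy_ia_i'',\qquad w=u+e,\qquad\text{so that}\quad z=z'+w .
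\]
If $j$ is assigned to $i'\ne i$, then $(a_i)_j^2\le|(a_i\odot a_{i'})_j|$. Therefore $\|a_i''\|_{\ell^\infty}\le\sqrt\tau$ and $\|a_i''\odot a_i''\|\le s\tau$. For $i\ne i'$ we also have $\|a_i''\odot a_{i'}''\|\le\tau$. Using $w\odot w=u\odot u+(2u+e)\odot e$, we obtain
\begin{equation}\label{w}
[u]_\infty\le s\sqrt\tau\le\tfrac14,\qquad [w]_\infty\le\tfrac12,\qquad [w\odot w]_2\le2s^2\tau+\epsilon .
\end{equation}
Each component of $z'$ depends on at most one variable $y_i$. For every $\phi\colon\R\to\R$ we thus have
\begin{equation}\label{aff}
\phi(z')=\phi(z(x))+\sum_iy_i\bigl(\phi(z(x)+a_i')-\phi(z(x))\bigr),\qquad [\phi(z')]_\infty\le3s\sup|\phi| .
\end{equation}
By \eqref{w} the Taylor series $\sigma(z)=\sum_{n\ge0}\frac1{n!}\sigma^{(n)}(z')\odot w^{\odot n}$ converges. We bound the $[\cdot]_2$-norm of its part of degree at least two, using \eqref{cauchy}, \eqref{w}, and \eqref{aff}.
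\begin{itemize}
\item The term $n=0$ is affine in $y$ and contributes nothing.
\item The term $\sigma'(z')\odot u$ contributes at most $\sum_{i\ne i'}A\|a_i'\odot a_{i'}''\|\le As^2\tau$, and $\sigma'(z')\odot e$ contributes at most $3sA\epsilon$.
\item The terms $n\ge2$ contribute at most $\sum_{n\ge2}\frac{3sA}{n}2^{2-n}(2s^2\tau+\epsilon)\le3sA(2s^2\tau+\epsilon)$.
\end{itemize}
Applying $W^{l+1}$ gives $\epsilon_{l+1}\le AB(6s\epsilon_l+7s^3\tau)$, which implies \eqref{rec}.
\end{proof}

\begin{theorem}\label{thm:parity}
Let $X$ be uniform on $\{-1,1\}^d$, and let $q\in\N$ satisfy $k\ge(16q)^{2L+4}D^{(L-1)(L+4)}$. Then
\[
\Bigl|\E\Bigl[\cN_\theta(X)\prod\nolimits_{i\in S}X_i\Bigr]\Bigr|\le D^L4^{-q}.
\]
\end{theorem}

\begin{proof}
Put $s=4q$, take $\tau$ from Lemma~\ref{lem:cube}, and let $n_*=kD^{(L-1)(L+2)}\tau^{-2}$. The assumption on $k$ gives $s\le k$ and $16n_*s^2\le k^2$. For $I\subseteq S$ let $m(x,I)$ be the mean of $\cN_\theta$ times the parity over the subcube $\{x^Q:Q\subseteq I\}$. For every $I$, the expectation in the theorem equals $\E[m(X,I)]$. It therefore suffices to fix $x$ and to bound the mean of $|m(x,I)|$ for a uniformly random set $I\subseteq S$ of size $s$.

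A \emph{chain} is a sequence of disjoint pairs $p_1,\dots,p_q\subseteq S$, together with subsets $p_r'\subseteq p_r$, such that each $p_r$ $\tau$-interacts at $x^{p_1'\cup\dots\cup p_{r-1}'}$. By Lemma~\ref{lem:pairs} there are at most $(4n_*)^q$ chains. Call $I$ \emph{bad} if it contains all pairs of some chain. Then
\[
\P(I\text{ is bad})\le(4n_*)^q(s/k)^{2q}\le4^{-q}.
\]
For every $I$, pairing the points of the subcube along one direction gives $|m(x,I)|\le D^L/2$.

Suppose that $I$ is not bad. Start with the subcube with base point $x$ and free directions $I$. If two free directions interact at the base point, fix these two coordinates in all four ways. Continue with the four smaller subcubes, flipping the base point accordingly. No branch makes $q$ such splits, since it would form a chain in $I$. We end with a partition into subcubes which have at least $2q$ free directions and satisfy the assumption of Lemma~\ref{lem:cube}. Hence $|m(x,I)|\le2^{-2q}$.

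Altogether, the mean of $|m(x,I)|$ is at most $(1+D^L/2)4^{-q}\le D^L4^{-q}$.
\end{proof}

\subsection{Correlations with functions orthogonal to polynomials}

\begin{prop}\label{prop:poly}
Assume Setting~\ref{set} with $A$-admissible $\sigma$, and assume that $f-\xi$ is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$. Let $B\ge1$, $\max_l\|W^l\|_\op\le B$, $D=2AB$, and $\eta=D^{1-L}/(2\sqrt d)$. Then $|\cC(\theta)|\le(8/\eta)^{d+2}e^{-\eta k/2}$.
\end{prop}

\begin{proof}
By induction on $l$, the map $z^l$ is holomorphic and $A^{l-1}B^l$-Lipschitz on the tube $\{x\in\mathbb C^d:\|\operatorname{Im}x\|\le D^{1-L}\}$. Indeed, for $l<L$ a comparison of $x$ with $\operatorname{Re}x$ gives $\|\operatorname{Im}z^l(x)\|\le\frac12$, so that $\sigma$ can be applied.

The tube contains the product of $d$ ellipses with semi-axes $\cosh\eta$ and $\sinh\eta$, and on this product $|\cN_\theta-\cN_\theta(0)|\le\sqrt d\,D^L\le\eta^{-2}$. By Cauchy's formula, the tensor Chebyshev coefficients of $\cN_\theta-\cN_\theta(0)$ satisfy $|c_\alpha|\le2^d\eta^{-2}e^{-\eta|\alpha|}$. Since $\int|f-\xi|\,d\mu\le1$,
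\[
|\cC(\theta)|\le\sum_{|\alpha|\ge k}|c_\alpha|\le2^d\eta^{-2}e^{-\eta k/2}(1-e^{-\eta/2})^{-d}\le(8/\eta)^{d+2}e^{-\eta k/2}.\qedhere
\]
\end{proof}

\subsection{Balls on which the target function looks constant}

\begin{definition}\label{def}
Assume Setting~\ref{set}. For $\theta_0\in\R^\fd$ and $\Lambda\ge2$ put
\[
H=1+\cL(\theta_0)+V(\theta_0),\qquad R=5\sqrt{H\Lambda},\qquad \delta=e^{-2\Lambda},\qquad \cB=\{\theta:\|\theta-\theta_0\|\le R\}.
\]
We call $\theta_0$ \emph{$\Lambda$-uninformative} if $|\cC|\le\delta$ on $\cB$.
\end{definition}

\begin{cor}\label{cor:balls}
Assume Setting~\ref{set} and let $B\ge1$. There are $c,C>0$, depending only on $L,A,B$ and in case (b) also on $d$, such that $\theta_0$ is $\Lambda$-uninformative in each of the following cases.
\begin{enumerate}[(a)]
\item \emph{Parities.} The activation is $A$-admissible, \eqref{init} holds, $\mu$ is uniform on $\{-1,1\}^d$, $f$ is a parity of degree $k\ge C$, and $\Lambda=1+k^{1/(3L^2)}$.
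\item \emph{High frequencies.} The activation is $A$-admissible, \eqref{init} holds, $f-\xi$ is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$, where $k\ge C$, and $\Lambda=ck^{2/(L+1)}$.
\item \emph{Sawtooth functions.} The activation is ReLU, $d=1$, $\mu$ is uniform on $[0,1]$, and $f(x)=\operatorname{dist}(q^{L-1}x,2\mathbb Z)$ for an integer $q\ge2B+2$. Moreover, $\theta_0$ satisfies $\sum_l\|W^l\|_\op\le BL$ and $H\le B$, the depth satisfies $L\ge50B$, and $\Lambda=L/(25B)$.
\end{enumerate}
\end{cor}

\begin{proof}
In cases (a) and (b), $H$ is bounded in terms of $B$. All spectral norms on $\cB$ are at most $B+R$, so the preceding results apply with $D=2A(B+R)=O(\sqrt\Lambda)$.

In case (a) take $q=\lceil2\Lambda\rceil$. Then $(16q)^{2L+4}D^{(L-1)(L+4)}=O(\Lambda^{(L^2+7L+4)/2})$. This is at most $k$ for large $k$, because $(L^2+7L+4)/2<3L^2$. Theorem~\ref{thm:parity} gives $|\cC|\le D^L4^{-2\Lambda}\le\delta$ for large $k$.

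In case (b) the number $\eta$ is of order $\Lambda^{-(L-1)/2}$, and $k=(\Lambda/c)^{(L+1)/2}$. For small $c$ we therefore have $\eta k/2\ge3\Lambda$. For large $k$ we have $(8/\eta)^{d+2}\le e^\Lambda$, and Proposition~\ref{prop:poly} gives $|\cC|\le\delta$.

In case (c) we have $R\le\sqrt L$, and hence $\sum_l\|W^l\|_\op\le(B+1)L$ on $\cB$. By the inequality of arithmetic and geometric means, $\cN_\theta$ is $(B+1)^L$-Lipschitz for $\theta\in\cB$. The function $f-\xi$ has mean zero on each of its affine pieces, which have length $q^{1-L}$. Thus $|\cC|\le(B+1)^Lq^{1-L}\le(B+1)2^{1-L}\le e^{-2L/25}\le\delta$.
\end{proof}

An example of (b) is $f(\cos\varphi,\sin\varphi)=\cos(k\varphi)$ with the uniform distribution on the circle. The target in (c) is the $(L-1)$-fold composition of $x\mapsto\operatorname{dist}(qx,2\mathbb Z)$, so the network represents it exactly on $[0,1]$ when all hidden widths are at least $q$.

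\section{Gradient flow (GF) processes for oscillating target functions}\label{sec:gf}

In this section we prove in Theorem~\ref{thm:gf} that a GF process started at a $\Lambda$-uninformative point remains in $\cB$ for a time of order $e^\Lambda$. Corollary~\ref{cor:gf} combines this with Section~\ref{sec:cor}.

For admissible $\sigma$ let $\cG=\nabla\cL$. For ReLU let $\cG$ be the generalized gradient of \cite[Setting 2.1]{HJPRS}, that is, the mean of the backpropagation gradient with $\sigma'(0)=0$. Its output-layer components are the ordinary partial derivatives of $\cL$ \cite[Theorem 2.9]{HJPRS}. A \emph{GF process} is a continuous curve with $\Theta_t=\theta_0-\int_0^t\cG(\Theta_s)\,ds$. Every GF process satisfies
\begin{equation}\label{chain}
\cL(\Theta_t)=\cL(\theta_0)-\int_0^t\|\cG(\Theta_s)\|^2\,ds .
\end{equation}
For admissible $\sigma$ this is the chain rule, and for ReLU it is \cite[Proposition 3.7]{HJPRS}.

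\subsection{Lyapunov type estimates}

\begin{lemma}\label{lem:lyap}
Assume Setting~\ref{set}, let $\theta_0$ be $\Lambda$-uninformative, and put $\cE=\cL-\cL_*+2\delta$. Then for all $\theta\in\cB$
\[
\int(\cN_\theta-\xi)^2\,d\mu\le\cE(\theta)\qquad\text{and}\qquad \tfrac14\langle\nabla V(\theta),\cG(\theta)\rangle\ge\cE(\theta)-3\delta .
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{split}. The derivative of $\cN_\theta(x)$ in the direction $\nabla V(\theta)$ is $2(\cN_\theta(x)-\xi)$. As in the proof of \cite[Proposition 3.2]{HJPRS}, this gives
\[
\tfrac14\langle\nabla V(\theta),\cG(\theta)\rangle=\int(\cN_\theta-f)(\cN_\theta-\xi)\,d\mu=\cL(\theta)-\cL_*+\cC(\theta)\ge\cE(\theta)-3\delta.\qedhere
\]
\end{proof}

\subsection{Lower bounds for GF processes}

\begin{theorem}\label{thm:gf}
Assume Setting~\ref{set}, let $\theta_0$ be $\Lambda$-uninformative, and let $\Theta$ be a GF process. Then for all $t\le e^\Lambda-1$
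\begin{enumerate}[(i)]
\item $\int_0^t\|\cG(\Theta_s)\|\,ds\le\sqrt{H\log(1+t)}$,
\item $\int(\cN_{\Theta_t}-\xi)^2\,d\mu\le H/(1+t)$, and
\item $\cL(\Theta_t)\ge\cL_*-2e^{-2\Lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t\le e^\Lambda-1$ be such that $\Theta_s\in\cB$ for all $s\le t$. On $[0,t]$ the function $U_s=(1+s)\cE(\Theta_s)+\frac14V(\Theta_s)$ is nonnegative and absolutely continuous. By \eqref{chain} and Lemma~\ref{lem:lyap},
\[
\dot U_s\le-(1+s)\|\cG(\Theta_s)\|^2+3\delta
\]
for almost all $s$. Consequently,
\begin{equation}\label{gfbound}
U_t+\int_0^t(1+s)\|\cG(\Theta_s)\|^2\,ds\le\cL(\theta_0)+\tfrac14V(\theta_0)+3(1+t)\delta\le H .
\end{equation}
The Cauchy--Schwarz inequality with the weight $1+s$ gives (i) for this $t$. Since $\sqrt{H\Lambda}<R$, the process cannot reach the boundary of $\cB$ up to time $e^\Lambda-1$. So \eqref{gfbound} and (i) hold for all $t\le e^\Lambda-1$. Items (ii) and (iii) follow from \eqref{gfbound} and the first inequality of Lemma~\ref{lem:lyap}.
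\end{proof}

\begin{cor}\label{cor:gf}
In each case of Corollary~\ref{cor:balls}, every GF process satisfies $\cL(\Theta_t)\ge\cL_*-2e^{-2\Lambda}$ for all $t\le e^\Lambda-1$. The number $e^\Lambda$ is at least
\[
\exp\bigl(k^{1/(3L^2)}\bigr)\ \text{in case (a)},\qquad \exp\bigl(ck^{2/(L+1)}\bigr)\ \text{in case (b)},\qquad \exp\bigl(L/(25B)\bigr)\ \text{in case (c)}.
\]
\end{cor}

\begin{proof}
Combine Corollary~\ref{cor:balls} with Theorem~\ref{thm:gf}.
\end{proof}

\section{GD and SGD processes for oscillating target functions}\label{sec:sgd}

In this section we prove the discrete counterpart of Theorem~\ref{thm:gf}. A direct use of \eqref{lyap} along SGD would charge all sampling noise to the length of the trajectory, and would not reach learning rates of order $n^{-1/2}$. We therefore subtract the linear response to the noise. Lemma~\ref{lem:slow} treats the remaining slow process, Lemma~\ref{lem:fast} treats the response, and Theorem~\ref{thm:sgd} joins them. Up to and including Theorem~\ref{thm:sgd}, the letter $C$ denotes absolute constants.

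\subsection{Mathematical framework for SGD processes}

\begin{setting}\label{setsgd}
Assume Setting~\ref{set} with admissible $\sigma$, and let $\theta_0$ be $\Lambda$-uninformative. Let $P\ge\max\{\fd,\Lambda,H\}$ bound $|\cN_\theta(x)-f(x)|$ and the operator norms of the first three derivatives of $\theta\mapsto\cN_\theta(x)$, for all $\theta\in\cB$ and $x\in[-1,1]^d$. Let $\Theta$ be given by \eqref{sgd}, where $M_n=\infty$ is allowed and means that the exact gradient is used. Put $t_n=1+\sum_{i<n}\gamma_i$. Assume for some $\epsilon\in(0,1/(8P^2)]$ and all $n$ that
\begin{equation}\label{steps}
\gamma_n\le\epsilon\min\{1,M_n/t_n\}.
\end{equation}
\end{setting}

Let $\cF_n$ be generated by the samples of the steps $0,\dots,n-1$. Write
\[
\Theta_{n+1}=\Theta_n-\gamma_n\nabla\cL(\Theta_n)+\gamma_n\eta_n,\qquad \E[\eta_n\mid\cF_n]=0 .
\]
Let $K(\theta)=2\int\nabla_\theta\cN_\theta(\nabla_\theta\cN_\theta)^\top d\mu$ and $\lambda_n=4P^2t_n^{-1/2}$. Starting from $\zeta_0=0$, define
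\begin{equation}\label{zeta}
\vartheta_n=\Theta_n-\zeta_n,\qquad K_n=K(\vartheta_n),\qquad \zeta_{n+1}=\bigl(\Id-\gamma_n(K_n+\lambda_n\Id)\bigr)\zeta_n+\gamma_n\eta_n .
\end{equation}
Then
\[
\vartheta_{n+1}=\vartheta_n-\gamma_ng_n,\qquad g_n=\nabla\cL(\Theta_n)-(K_n+\lambda_n\Id)\zeta_n .
\]
In particular, $\vartheta_{n+1}$ is $\cF_n$-measurable. Put $Y_n=t_n\|\zeta_n\|^2$. Let $\nu\in\N_0\cup\{\infty\}$ be the first $n$ for which
\begin{equation}\label{stop}
t_n>e^\Lambda,\qquad\text{or}\qquad\|\zeta_n\|>1,\qquad\text{or}\qquad\sum_{i\le n}\frac{\gamma_i}{t_i}(Y_i+Y_i^2)>c_0P^{-6}.
\end{equation}
The absolute constant $c_0\in(0,1]$ is fixed in the proof of Lemma~\ref{lem:slow}. The time $\nu$ is a stopping time.

On $\cB$ we have $0\preceq K\preceq2P^2\Id$, and the first three derivatives of $\cL$ are bounded by $2P^2$, $4P^2$, and $8P^2$. Moreover, $t_{n+1}\le2t_n$, and the inequality $x\le2\log(1+x)$ on $[0,1]$ gives
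\begin{equation}\label{logsum}
\sum_{i:\,t_i\le e^\Lambda}\frac{\gamma_i}{t_i}\le2\log(2e^\Lambda)\le3\Lambda .
\end{equation}

\subsection{Lyapunov type estimates for the slow process}

\begin{lemma}\label{lem:slow}
Assume Setting~\ref{setsgd}, and put $U_n=t_n\cE(\vartheta_n)+\frac14V(\vartheta_n)$. Then for all $n\in\N_0$ with $n\le\nu$
\[
0\le U_n\le2H,\qquad \sum_{i<n}\gamma_it_i\|g_i\|^2\le4H,\qquad \|\vartheta_n-\theta_0\|\le R-2 .
\]
\end{lemma}

\begin{proof}
The claim holds for $n=0$. Suppose that it holds up to an index $n<\nu$, and let $i\le n$. Since $\|\zeta_i\|\le1$, we have $\Theta_i\in\cB$ and $\|g_i\|\le8P^2$. Hence also $\vartheta_{i+1}\in\cB$.

We first estimate $e_i=g_i-\nabla\cL(\vartheta_i)$. By \eqref{split},
\[
\nabla^2\cL-K=2\int(\cN_\theta-\xi)\nabla_\theta^2\cN_\theta\,d\mu-2\nabla^2\cC .
\]
On $\cB$ we have $|\cC|\le\delta$, and the third derivative of $\cC$ is bounded by $P$. Second differences with step $h=e^{-\Lambda/2}$ give
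\[
\|\nabla^2\cC(\vartheta_i)\|_\op\le4\delta h^{-2}+Ph\le3Pt_i^{-1/2}.
\]
Lemma~\ref{lem:lyap} gives $\int(\cN_{\vartheta_i}-\xi)^2d\mu\le2H/t_i$. Thus $\|\nabla^2\cL(\vartheta_i)-K_i\|_\op\le CP^2t_i^{-1/2}$. Taylor's formula for $\nabla\cL(\vartheta_i+\zeta_i)$ now yields
\[
\|e_i\|\le CP^2\bigl(t_i^{-1/2}\|\zeta_i\|+\|\zeta_i\|^2\bigr)=CP^2t_i^{-1}\bigl(\sqrt{Y_i}+Y_i\bigr).
\]
By \eqref{stop}, $\sum_{i\le n}\gamma_it_i\|e_i\|^2\le Cc_0P^{-2}$. By \eqref{logsum}, the Cauchy--Schwarz inequality, and $H\Lambda\le P^2$, we can fix $c_0$ so small that
\begin{equation}\label{err}
\sum_{i\le n}\bigl(2\gamma_it_i\|e_i\|^2+\sqrt{2H}\,\gamma_i\|e_i\|\bigr)\le1 .
\end{equation}

Next, since $\gamma_i\le1/(8P^2)$,
\[
\cE(\vartheta_{i+1})\le\cE(\vartheta_i)-\gamma_i\langle g_i-e_i,g_i\rangle+2P^2\gamma_i^2\|g_i\|^2\le\cE(\vartheta_i)-\tfrac12\gamma_i\|g_i\|^2+\gamma_i\|e_i\|^2 .
\]
Lemma~\ref{lem:lyap} and the bound $\|\nabla V(\vartheta_i)\|\le4\sqrt{U_i}$ give
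\[
\tfrac14V(\vartheta_{i+1})\le\tfrac14V(\vartheta_i)-\gamma_i\cE(\vartheta_i)+3\gamma_i\delta+\sqrt{2H}\,\gamma_i\|e_i\|+\tfrac14\gamma_i^2\|g_i\|^2 .
\]
Multiply the first inequality by $t_{i+1}=t_i+\gamma_i$ and add the second. This gives
\[
U_{i+1}-U_i\le-\tfrac12\gamma_it_i\|g_i\|^2+3\gamma_i\delta+2\gamma_it_i\|e_i\|^2+\sqrt{2H}\,\gamma_i\|e_i\| .
\]
We sum over $i\le n$ and use \eqref{err} and $3\delta t_{n+1}\le6e^{-\Lambda}\le1$ to obtain
\[
U_{n+1}+\tfrac12\sum_{i\le n}\gamma_it_i\|g_i\|^2\le\cL(\theta_0)+\tfrac14V(\theta_0)+3\delta t_{n+1}+1\le2H .
\]
Here $U_{n+1}\ge0$ because $\vartheta_{n+1}\in\cB$. Finally, \eqref{logsum} and the Cauchy--Schwarz inequality show that $\|\vartheta_{n+1}-\theta_0\|\le\sqrt{12H\Lambda}\le R-2$. This closes the induction.
\end{proof}

\subsection{Moment estimates for the fluctuations}

The covariance of the noise is dominated by a multiple of the matrix $K$, which also damps $\zeta$. Weakly damped directions therefore receive little noise. The next proof exploits this while $K_n$ changes with $n$.

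\begin{lemma}\label{lem:fast}
Assume Setting~\ref{setsgd}, and let $m\in\N_0$ satisfy $t_m\le e^\Lambda$. Then $\E[Y_m^2\mathbf 1_{\{m\le\nu\}}]\le C(P^6\epsilon)^2$.
\end{lemma}

\begin{proof}
For $n\le m$ put
\[
u_n=\min\{t_m-t_n,1/\lambda_n\},\qquad G_n=(\Id+u_nK_n)^{-1},\qquad Z_n=t_n\langle\zeta_n,G_n\zeta_n\rangle .
\]
Then $Z_0=0$ and $Z_m=Y_m$. Let $n<m$, and work on the event $\{n<\nu\}\in\cF_n$. By Lemma~\ref{lem:slow}, the points $\vartheta_n,\vartheta_{n+1},\Theta_n$ lie in $\cB$. By \eqref{zeta}, $Z_{n+1}=\|a+b\|^2$, where
\[
a=\sqrt{t_{n+1}}\,G_{n+1}^{1/2}\bigl(\Id-\gamma_n(K_n+\lambda_n\Id)\bigr)\zeta_n,\qquad b=\sqrt{t_{n+1}}\,\gamma_nG_{n+1}^{1/2}\eta_n .
\]
The vector $a$ is $\cF_n$-measurable, and $\E[b\mid\cF_n]=0$.

\emph{Step 1: the drift.} Write $K=\cJ^*\cJ$, where $\cJ(\theta)w=\sqrt2\langle\nabla_\theta\cN_\theta,w\rangle\in L^2(\mu)$. The map $\cJ$ is $\sqrt2P$-Lipschitz on $\cB$. The triangle inequality in $\R^\fd\oplus L^2(\mu)$, applied to the vectors $(w,\sqrt{u_{n+1}}\,\cJ w)$, shows that
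\[
\Id+u_{n+1}K_n\preceq(1+x)^2(\Id+u_{n+1}K_{n+1}),\qquad x=\sqrt{2u_{n+1}}\,P\gamma_n\|g_n\| .
\]
Hence $G_{n+1}\preceq e^{2x}(\Id+u_{n+1}K_n)^{-1}$. Since $u_{n+1}\le2/\lambda_n$, Young's inequality gives
\[
x\le\tfrac14\gamma_n\lambda_n+\chi_n,\qquad \chi_n=\frac{\gamma_nt_n\|g_n\|^2}{4P^2}.
\]
Let $\kappa$ be an eigenvalue of $K_n$. We have $\gamma_n(\kappa+\lambda_n)\le1$ and $u_n\le u_{n+1}+\gamma_n$. The latter gives $1+u_n\kappa\le e^{\gamma_n\kappa}(1+u_{n+1}\kappa)$, and so
\[
\frac{(1-\gamma_n(\kappa+\lambda_n))^2}{1+u_{n+1}\kappa}\le\frac{e^{-2\gamma_n\lambda_n}}{1+u_n\kappa}.
\]
Together with $t_{n+1}\le e^{\gamma_n\lambda_n/2}t_n$, these bounds yield
\begin{equation}\label{drift}
\|a\|^2\le e^{-\gamma_n\lambda_n+2\chi_n}Z_n .
\end{equation}

\emph{Step 2: the noise.} Put $\beta=\E[\|b\|^2\mid\cF_n]$. The conditional covariance of $\eta_n$ is at most $2P^2K(\Theta_n)/M_n$. By \eqref{steps},
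\[
\beta\le4P^2\epsilon\gamma_n\operatorname{tr}\bigl(G_{n+1}K(\Theta_n)\bigr).
\]
Since $\Theta_n-\vartheta_{n+1}=\zeta_n+\gamma_ng_n$, we have $K(\Theta_n)\preceq2K_{n+1}+8P^2(\|\zeta_n\|^2+\|g_n\|^2)\Id$. Moreover, $\operatorname{tr}G_{n+1}\le P$ and
\[
\operatorname{tr}(G_{n+1}K_{n+1})\le\frac{2P^3}{1+u_{n+1}}\le2P^3\Bigl(\lambda_n+\frac1{1+t_m-t_{n+1}}\Bigr).
\]
With $\epsilon_1=224P^6\epsilon$ we conclude that
\begin{equation}\label{noise}
\beta\le\epsilon_1(\gamma_n\lambda_n+\chi_n'),\qquad \chi_n'=\frac{\gamma_n}{7P}\Bigl(\frac1{1+t_m-t_{n+1}}+\|\zeta_n\|^2+\|g_n\|^2\Bigr).
\end{equation}
If $M_n=\infty$, then $b=0$. Otherwise $b$ is conditionally the mean of $M_n$ i.i.d.\ centered vectors whose squared norms are at most $\rho=32P^4t_n\gamma_n^2$. Expanding the fourth power gives
\begin{equation}\label{fourth}
\E[\|b\|^4\mid\cF_n]\le3\beta^2+\rho\beta/M_n^2\le4\rho\beta/M_n\le\epsilon_1\beta .
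\end{equation}

\emph{Step 3: the recursion.} By \eqref{noise}, \eqref{fourth}, Young's inequality, and \eqref{drift},
\begin{align*}
\E[Z_{n+1}^2\mid\cF_n]&\le\|a\|^4+10\|a\|^2\beta+2\E[\|b\|^4\mid\cF_n]\\
&\le(1+\gamma_n\lambda_n+\chi_n')\|a\|^4+27\epsilon_1^2(\gamma_n\lambda_n+\chi_n')\\
&\le e^{-\gamma_n\lambda_n+4\chi_n+\chi_n'}Z_n^2+27\epsilon_1^2(\gamma_n\lambda_n+\chi_n').
\end{align*}
As in \eqref{logsum}, $\sum_{n<m}\gamma_n/(1+t_m-t_{n+1})\le2\log t_m\le2\Lambda$. With \eqref{stop} and Lemma~\ref{lem:slow}, this gives
\[
\sum_{n<\min\{m,\nu\}}\chi_n\le1,\qquad \sum_{n<\min\{m,\nu\}}\chi_n'\le\frac{2\Lambda+1+4H}{7P}\le1 .
\]
Put $y_n=\E\bigl[Z_n^2\exp(-\sum_{i<n}(4\chi_i+\chi_i'))\mathbf 1_{\{n\le\nu\}}\bigr]$. The variables $\chi_n,\chi_n'$ are $\cF_n$-measurable, and $\gamma_n\lambda_n\le2(1-e^{-\gamma_n\lambda_n})$. Hence
\[
y_{n+1}\le e^{-\gamma_n\lambda_n}y_n+54\epsilon_1^2\bigl(1-e^{-\gamma_n\lambda_n}\bigr)+27\epsilon_1^2\,\E[\chi_n'\mathbf 1_{\{n<\nu\}}].
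\]
Induction gives $y_m\le81\epsilon_1^2$. Therefore $\E[Y_m^2\mathbf 1_{\{m\le\nu\}}]\le81e^5\epsilon_1^2$.
\end{proof}

\subsection{Lower bounds for GD and SGD processes}

\begin{theorem}\label{thm:sgd}
Assume Setting~\ref{setsgd}. With probability at least $1-CP^{13}\epsilon$, for all $n$ with $t_n\le e^\Lambda$
\[
\|\Theta_n-\theta_0\|\le5\sqrt{H\Lambda}\qquad\text{and}\qquad \cL(\Theta_n)\ge\cL_*-2e^{-2\Lambda}.
\]
\end{theorem}

\begin{proof}
We may assume that $P^6\epsilon\le1$. On $\{n<\nu\}$ the matrix in the recursion \eqref{zeta} is a contraction, so \eqref{steps} gives
\[
\E[\|\zeta_{n+1}\|^2\mid\cF_n]\le\|\zeta_n\|^2+4P^4\epsilon\,\gamma_n/t_n .
\]
By \eqref{logsum} and Markov's inequality, $\P(\nu<\infty,\ \|\zeta_\nu\|>1)\le12P^5\epsilon$. By Lemma~\ref{lem:fast} and \eqref{logsum},
\[
\E\Bigl[\sum_{i:\,t_i\le e^\Lambda}\frac{\gamma_i}{t_i}(Y_i+Y_i^2)\mathbf 1_{\{i\le\nu\}}\Bigr]\le CP^7\epsilon .
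\]
So the probability that $\nu<\infty$, $t_\nu\le e^\Lambda$, and the third condition in \eqref{stop} holds at $\nu$ is at most $CP^{13}\epsilon$.

Outside these two events, every $n$ with $t_n\le e^\Lambda$ satisfies $n<\nu$. For such $n$ we have $\|\zeta_n\|\le1$, and Lemma~\ref{lem:slow} gives $\Theta_n\in\cB$. The bound on the risk follows from \eqref{split}.
\end{proof}

\begin{cor}\label{cor:sgd}
In cases (a) and (b) of Corollary~\ref{cor:balls} there is $C'$, depending only on $L,A,B$ and in case (b) also on $d$, with the following property. Let $\varepsilon\in(0,1)$, and assume for all $n$ that
\[
\gamma_n\le\varepsilon(\fd k)^{-C'}\min\{1,M_n/t_n\}.
\]
Then, with probability at least $1-\varepsilon$, we have $\cL(\Theta_n)\ge\cL_*-2e^{-2\Lambda}$ for all $n$ with $\sum_{i<n}\gamma_i\le e^\Lambda-1$.
\end{cor}

\begin{proof}
On $\cB$ every parameter is bounded by $B+R=O(\sqrt k)$. Since $|\sigma(z)|\le A(1+|z|)$, all activations are bounded by $(\fd k)^{O(1)}$. By the chain rule, each partial derivative of $\theta\mapsto\cN_\theta(x)$ of order at most three is a sum of $\fd^{O(1)}$ products of boundedly many factors. Each factor is a parameter, an input coordinate, an activation, or a derivative of $\sigma$ controlled by \eqref{cauchy}. We may thus take $P=(\fd k)^{O(1)}$. Now apply Theorem~\ref{thm:sgd} with $\epsilon=\varepsilon(\fd k)^{-C'}$ and $C'$ large.
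\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We are in case (a) of Corollary~\ref{cor:balls}. Here $\cL_*=1$, $k\le\fd$, $e^\Lambda-1=eT-1\ge T$, and $2e^{-2\Lambda}\le1/T$. Item (i) follows from Corollary~\ref{cor:gf}.

In items (ii) and (iii) we have $\sum_{i<n}\gamma_i\le T$ for $n\le T$. Item (ii) follows from Corollary~\ref{cor:sgd} with $M_n=\infty$ and $\varepsilon=\frac12$, since the process is deterministic. In item (iii) we have $t_n\le3\sqrt{n+1}$, so that $\gamma_n\le3\varepsilon\fd^{-\fC}/t_n$. For large $\fC$, Corollary~\ref{cor:sgd} therefore applies for all batch sizes.
\end{proof}

\end{document}
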